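# Joint Selection of Two Equal-Weight Ising Models from Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the joint selection of two Ising models when it is not recorded which model generated each sample. Both models have zero field, and all edges have one known weight $\lambda>0$. We show that the pooled distribution determines the shared subgraph exactly, for all pairs of graphs and all $\lambda$, and that this fails for three models. We then characterize the pairs that have the same pooled distribution, which yields a sharp threshold for approximate recovery. Let the degrees be at most $\Delta$, let each graph have at most $k$ edges that the other lacks, and suppose that $d^\star=\min\{k/2,\Delta\}$ is an even integer of at least $8$. On $p\ge 2d^\star+2$ nodes, no number of samples guarantees an edit distance below $d^\star$. Edit distance $d^\star$ is achievable in polynomial time from $\Theta(\log p)$ samples, when $\Delta$, $\lambda$, the confidence level and a lower bound on the mixing proportions are fixed.

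## 1 Introduction

Networks observed under related conditions often have many edges in common, which motivates learning their graphical models jointly. The source paper [Source] analyzes this problem for pairs of $\eta$-similar Ising models. It bounds the number of samples needed to recover both graphs within a prescribed edit distance $d$. Its decoder receives two separate collections of samples, so every $d\ge0$ is eventually achievable.

We ask which distortion levels remain achievable when the samples are pooled and their labels are lost, and whether the shared edges can still be found. Similarity now works against the decoder, since samples from similar graphs are hard to sort.

### 1.1 Related Work

Information-theoretic bounds for a single Ising model are given in [Santhanam and Wainwright, 2012] for exact recovery and in [Scarlett and Cevher, 2016] for approximate recovery. Similar pairs with labeled samples are studied in [Sihag and Tajer, 2019] and [Source].

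For unlabeled samples, the closest work is [Anandkumar et al., 2012], which recovers the union of the component graphs from logarithmically many samples. Its guarantee assumes a rank condition on every edge and an alphabet larger than the number of components, although the authors suggest grouping nodes to avoid the latter. Separating the components further requires a node that is isolated in all of them.

For Ising mixtures, [Miao et al., 2023] gives sufficient conditions for local identifiability. The model in [Sood and Shah, 2026] has common interactions and different fields. Mixtures of two graphs are learned from epidemic cascades in [Hoffmann et al., 2019]. Mixtures that imitate a different structure are known in phylogenetics [Matsen and Steel, 2007]. Our decoder uses exhaustive tests on small sets of nodes, an idea taken from [Bresler et al., 2008].

### 1.2 Contributions

All results concern two zero-field models with one known edge weight. They need no rank, separation, genericity or correlation decay condition.

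- Pooled samples determine whether each edge belongs to none, one or both of the graphs (Theorem 1).
- Two pairs can be confused if and only if they satisfy an identity that does not involve $\lambda$. Any confusion between pairs at distortion above $8$ comes from a single construction on two nodes (Theorem 2).
- The smallest achievable distortion is $\min\{k/2,\Delta\}$ whenever this is an even integer of at least $8$ and $p$ is large enough (Theorems 3 and 4).

## 2 Graph Model and Problem Formulation

We identify a graph on $V\triangleq\{1,\dots,p\}$ with its edge set. The Ising model on $G$ is

$$f_G(x)\triangleq\frac1{Z_G}\exp\Big(\lambda\sum_{uv\in G}x_ux_v\Big),\qquad x\in\{-1,1\}^p,\tag{1}$$

where $\lambda>0$ is known. The decoder observes $n$ independent samples from the *pooled distribution*

$$\mu\triangleq\pi f_{G_1}+(1-\pi)f_{G_2}.\tag{2}$$

The proportion $\pi\in[\alpha,1-\alpha]$ is unknown, and $\alpha\in(0,1/2]$ is known. We allow $G_1=G_2$.

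The class $\mathcal I(k,\Delta)$ consists of the pairs with maximum degree at most $\Delta$ and with $|G_1\setminus G_2|,|G_2\setminus G_1|\le k$. We set $\zeta\triangleq e^{\lambda\Delta}$. Pairs are unordered, and distortion is measured by the metric

$$\min\Big\{\max\{|G_1\triangle H_1|,|G_2\triangle H_2|\},\ \max\{|G_1\triangle H_2|,|G_2\triangle H_1|\}\Big\}.\tag{3}$$

A decoder may output any pair. It *achieves* the integer distortion level $d$ with error $\delta$ if, for every pair in the class and every admissible $\pi$, its output is within distortion $d$ of the true pair with probability at least $1-\delta$.

Let $D\triangleq G_1\triangle G_2$. Set $s_e\triangleq1$ on $G_1\setminus G_2$ and $s_e\triangleq-1$ on $G_2\setminus G_1$. For $A\subseteq D$, define

$$q_A(x)\triangleq\sum_{uv\in A}s_{uv}x_ux_v.\tag{4}$$

**Definition 1.** For a partition $D=A\cup B$, the *exchange* $(A,B)$ is the pair $H_1=G_1\triangle B$, $H_2=G_2\triangle B$. It is *proper* if $A$ and $B$ are nonempty. A proper exchange is *silent* if, for some $a,b\in\mathbb R$,

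$$(q_A(x)-a)(q_B(x)-b)=0\quad\text{for all }x\in\{-1,1\}^p.\tag{5}$$

It is a *two-node exchange* if, possibly after interchanging $A$ and $B$, there are nodes $u\neq v$ and linear forms $L,L'$ such that, on $\{-1,1\}^p$,

$$q_A-a=(x_u-x_v)L,\qquad q_B-b=(x_u+x_v)L'.\tag{6}$$

The exchanges are exactly the pairs with the same intersection and union as $\{G_1,G_2\}$. The exchange $(A,B)$ is at distortion $\min\{|A|,|B|\}$ from $\{G_1,G_2\}$.

## 3 Main Results

Throughout, $C$ is an absolute constant, $p\ge2$, and

$$d^\star\triangleq\min\{k/2,\Delta\}.\tag{7}$$

### 3.1 Sufficient Conditions

**Theorem 1 (Shared subgraph).** *For all graphs, all $\lambda>0$ and all $\pi\in(0,1)$, the distribution $\mu$ and the weight $\lambda$ determine $G_1\cap G_2$ and $G_1\cup G_2$. If the degrees are at most $\Delta$ and $\pi\in[\alpha,1-\alpha]$, both can be recovered exactly with probability at least $1-\delta$ when*

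$$n\ge\frac{C(1+\zeta^2)^{C\Delta}}{\alpha^2\lambda^2}\log\frac p\delta.\tag{8}$$

Hence, the only information that pooling can destroy is which graph owns each non-shared edge. The next theorem determines when this happens.

**Theorem 2 (Confusable pairs).** *Let $\lambda>0$, and let $\{G_1,G_2\}\neq\{H_1,H_2\}$ be any two pairs. There exist $\pi,\pi'\in(0,1)$ such that*

$$\pi f_{G_1}+(1-\pi)f_{G_2}=\pi'f_{H_1}+(1-\pi')f_{H_2}\tag{9}$$

*if and only if $\{H_1,H_2\}$ is a silent exchange of $\{G_1,G_2\}$. Every silent exchange with $\min\{|A|,|B|\}>8$ is a two-node exchange, and the constant $8$ cannot be lowered.*

**Theorem 3 (Approximate recovery).** *In the class $\mathcal I(k,\Delta)$, every integer $d\ge\max\{d^\star,8\}$ is achievable with error $\delta$ when*

$$n\ge\frac{C(1+\zeta^2)^{C\Delta}}{\alpha^2\lambda^4}\log\frac p\delta.\tag{10}$$

*For fixed $\Delta$, the decoder uses a number of arithmetic operations polynomial in $p$ and $n$.*

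### 3.2 Necessary Conditions

**Theorem 4.** *The following hold in $\mathcal I(k,\Delta)$, even if it is known that $\pi=1/2$.*

1. *If $p\ge2d^\star+2$ and $d<2\lfloor d^\star/2\rfloor$, then no decoder achieves $d$ with error below $1/2$, for any $n$.*
2. *If $p\ge2d+2$, then achieving $d$ with error $\delta$ requires*

$$n\ge\frac{(1-\delta)\log\lfloor p/(2d+2)\rfloor-\log2}{(d+1)\lambda\tanh\lambda}.\tag{11}$$

**Corollary 1.** *Fix $\lambda,\alpha,k,\Delta,d$ and $\delta\in(0,1/2)$, and let $d^\star\ge8$ be an even integer. As $p\to\infty$, the sample complexity is infinite for $d<d^\star$ and $\Theta(\log p)$ for $d\ge d^\star$.*

Consider also the edge-bounded setting of [Source]. Each graph has at most $k$ edges, and the two graphs agree on a cluster of $\lfloor\eta p\rfloor$ nodes containing at most $\gamma k$ edges. This class lies in $\mathcal I(k,k)$. If $k\ge16$ is a multiple of $4$ and $p-\lfloor\eta p\rfloor\ge k+2$, then Ensemble 1 of Appendix B fits outside the cluster. The smallest achievable distortion is then exactly $k/2$, whereas with labels it is $0$.

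Some lower restriction on $d$ in Theorem 3 is needed, since $d=d^\star=3$ is not achievable in $\mathcal I(8,3)$ for $p\ge8$ (Ensemble 2). The assumptions of Theorem 1 are needed as well.

**Proposition 1.** *For every $\lambda>0$, a mixture of three models of the form (1) need not determine the edges common to all three graphs. A mixture of two need not determine the shared edges if $\lambda$ is unknown.*

## 4 Conclusion

For two zero-field Ising models with a known common weight, losing the labels leaves the shared subgraph recoverable and creates a distortion floor for the individual graphs. The floor does not depend on the temperature. Our sample bounds have the optimal order in $p$. Their dependence on $\Delta$ is worse than the $e^{O(\lambda\Delta)}\mathrm{poly}(\Delta)$ known for labeled samples, and we do not claim that it is optimal.

## A Proofs of Sufficient Conditions

We analyze a two-stage decoder that uses the empirical marginals $\hat\mu$ on small sets of nodes. Let $\rho\triangleq(1+\zeta^2)^{-1}$, and note that $\rho\le1/2$ and $\lambda\rho\le1$. If $G$ has degree at most $\Delta$, then each spin takes each value with conditional probability at least $\rho$, given any other spins. Therefore,

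$$f_G(x_S)\ge\rho^{|S|}\quad\text{for all }S\subseteq V.\tag{12}$$

Let $\mathcal E(s,\epsilon)$ be the event that $|\hat\mu(x_S)-\mu(x_S)|\le\epsilon$ for all $|S|\le s$ and all $x_S$. By Hoeffding's inequality and the union bound, it has probability at least $1-\delta$ if

$$n\ge\frac{s\log(2p+1)+\log(2/\delta)}{2\epsilon^2}.\tag{13}$$

The first stage rests on Lemma 1. It provides a configuration at which two candidate pairs of neighborhoods predict different conditional means, whatever the mixing proportions are.

**Lemma 1.** *Let $N_1,\dots,N_4\subseteq V$ and $h_i(x)\triangleq\sum_{w\in N_i}x_w$. If the linear forms $h_1+h_2$ and $h_3+h_4$ differ, then there is an $x\in\{-1,1\}^p$ at which the four values are not all equal and*

$$\min\{h_1,h_2\}\ge\max\{h_3,h_4\}.\tag{14}$$

*Proof.* Node $w$ contributes $x_wg(w)$ to $(h_1,\dots,h_4)$, where $g(w)\in\{0,1\}^4$ records the sets that contain $w$. We work modulo $(1,1,1,1)$ and call a vector *ordered* if it satisfies (14). Sums of ordered vectors are ordered.

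For each node with $g_1+g_2\ne g_3+g_4$, let $x_w$ be the sign of $g_1+g_2-g_3-g_4$. Its contribution is ordered, because either the larger of the two sums is $2$ or the smaller is $0$. The total $T$ of these contributions is ordered and satisfies $T_1+T_2>T_3+T_4$. We shift it so that $T_1,T_2\ge0\ge T_3,T_4$ are integers, not all zero.

Every other $g(w)$ is equivalent to $0$, $\pm e$ or $\pm e'$, where $e=(1,0,1,0)$ and $e'=(1,0,0,1)$. We choose the spins so that nodes of the same kind cancel in pairs. At most one $e$ and one $e'$ remain, and their signs are free.

Consider the transpositions $1\leftrightarrow2$ and $3\leftrightarrow4$ and the map $T\mapsto-(T_3,T_4,T_1,T_2)$. They preserve ordered vectors and permute $\{\pm e,\pm e'\}$, so we may assume $T_1\ge1$. Then each of

$$T,\qquad T-e,\qquad T-e',\qquad T-e-e'\equiv T+(-1,1,0,0)$$

is ordered and nonconstant. One of them is attainable. $\square$

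### A.1 Proof of Theorem 1

Fix a node $u$ with neighborhoods $N_1,N_2$ in $G_1,G_2$, and let $\omega_0\triangleq\alpha\rho^{4\Delta}$. If $N_1\cup N_2\subseteq S\subseteq V\setminus\{u\}$ and $|S|\le4\Delta$, then

$$m(x_S)\triangleq\mathbb E_\mu[X_u\mid x_S]=\omega\tanh(\lambda h_1)+(1-\omega)\tanh(\lambda h_2),\tag{15}$$

where $\omega=\pi f_{G_1}(x_S)/\mu(x_S)$. By (12), $\omega\in[\omega_0,1-\omega_0]$. For sets $N_3,N_4\subseteq V\setminus\{u\}$ of size at most $\Delta$, define

$$I(x)\triangleq\{\omega\tanh(\lambda h_3)+(1-\omega)\tanh(\lambda h_4):\ \omega_0\le\omega\le1-\omega_0\}.\tag{16}$$

Let $\tau\triangleq\omega_0\lambda\rho$. The decoder *accepts* $(N_3,N_4)$ if the empirical conditional mean $\hat m(x_S)$ is within $\tau/3$ of $I(x)$ for all $x_S$ and all $S$ with $N_3\cup N_4\subseteq S\subseteq V\setminus\{u\}$ and $|S|\le4\Delta$.

Set $\epsilon_1\triangleq\tau\rho^{4\Delta}/9$. On $\mathcal E(4\Delta+1,\epsilon_1)$, all these conditional means are defined, and

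$$|\hat m(x_S)-m(x_S)|\le3\epsilon_1/\mu(x_S)\le\tau/3.\tag{17}$$

Hence, $(N_1,N_2)$ is accepted.

Next, suppose that $h_3+h_4\ne h_1+h_2$. Take $x$ from Lemma 1 and $S=N_1\cup\dots\cup N_4$. The values of $\tanh(\lambda h)$ at distinct integers $h\in[-\Delta,\Delta]$ differ by at least $\lambda/\cosh^2(\lambda\Delta)\ge\lambda\rho$. Every weight in (15) and (16) is at least $\omega_0$. Therefore, $m(x_S)$ exceeds every point of $I(x)$ by at least $\tau$, and $(N_3,N_4)$ is rejected.

Any accepted pair thus reveals $h_1+h_2$, whose coefficient of $x_w$ is the number of graphs containing $uw$. Condition (8) follows from (13).

Finally, suppose that (9) holds. Run the test with $\hat\mu=\mu$, $\Delta=p$ and $\alpha$ small enough. The neighborhoods of both pairs are accepted, so the pairs have the same intersection and union. $\square$

### A.2 Local Tests for Exchanges

By Theorem 1, it remains to decide among exchanges. For an exchange $(A,B)$, let $N_A(u)$ be the neighborhood of $u$ in $A$, and define $A_u\triangleq\sum_{w\in N_A(u)}s_{uw}x_w$. Define $N_B(u)$ and $B_u$ likewise. The forms $A_u$ and $B_u$ involve disjoint variables. Flipping $x_u$ changes $(q_A,q_B)$ by $-2x_u(A_u,B_u)$.

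**Lemma 2.** *If $uv\in A$, then there are two configurations that agree outside $\{u,v\}$ and between which exactly one of $q_A,q_B$ changes.*

*Proof.* If $|N_B(u)|$ is even, choose $B_u=0\ne A_u$ and flip $x_u$. If $|N_B(u)|$ is odd and $|N_A(u)|$ is even, choose $A_u=0$ and flip $x_u$. The same applies to $v$, so we assume that all four degrees are odd.

We use primes to indicate that the edge $uv$ is omitted. When $x_v=\sigma x_u$, flipping both spins changes $(q_A,q_B)$ by $-2x_u(\ell_\sigma,m_\sigma)$, where

$$\ell_\sigma\triangleq A'_u+\sigma A'_v,\qquad m_\sigma\triangleq B_u+\sigma B_v.\tag{18}$$

If the lemma fails, then $\ell_\sigma$ and $m_\sigma$ have the same zeros for each $\sigma=\pm1$. Each of these forms has coefficients in $\{0,\pm1,\pm2\}$, of which an even number are $\pm1$. Such a form has no zero exactly when it consists of an odd number of terms, all with coefficient $\pm2$.

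First, suppose that all four forms have zeros. Flipping one variable at a common zero shows that $\ell_\sigma$ and $m_\sigma$ involve the same variables. Taking the union over $\sigma$ gives

$$N'_A(u)\cup N'_A(v)=N_B(u)\cup N_B(v).$$

Since $A$ and $B$ are disjoint, it follows that $N'_A(u)=N_B(v)$. The first set has even size and the second has odd size, a contradiction.

Otherwise, $\ell_\sigma$ and $m_\sigma$ have no zeros for some $\sigma$. Then $N'_A(u)=N'_A(v)$, a set of even size, and $N_B(u)=N_B(v)$, a set of odd size. Each of their nodes appears in (18) for exactly one choice of sign, with coefficient $\pm2$. Hence, $\ell_{-\sigma}$ has an odd number of terms and $m_{-\sigma}$ has an even number. Only the latter has a zero, a contradiction. $\square$

For $|W|\le8$, let $S$ consist of $W$ and its neighbors in $G_1\cup G_2$, so that $|S|\le24\Delta$. Define

$$\psi_H(x_S)\triangleq\exp\Big(\lambda\sum_{ij\in H:\,\{i,j\}\cap W\neq\emptyset}x_ix_j\Big),\qquad R\triangleq\zeta^{32},\qquad\epsilon_2\triangleq\frac{\alpha\lambda^2\rho^{24\Delta}}{34\Delta R^5}.\tag{19}$$

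An exchange *passes the test at $W$* if, for each $x_{S\setminus W}$, there are real $c,c'$ such that

$$|\hat\mu(x_S)-c\,\psi_{H_1}(x_S)-c'\psi_{H_2}(x_S)|\le\epsilon_2\quad\text{for all }x_W.\tag{20}$$

We call two edges of $D$ *remote* if they are disjoint and no edge of $D$ joins them.

**Lemma 3.** *On $\mathcal E(24\Delta,\epsilon_2)$, the following hold.*

1. *The true pair passes every test.*
2. *Every proper exchange that is not silent fails some test.*
3. *If $e\in A$ and $e'\in B$ are remote, then the exchange fails at $W=e\cup e'$.*

*Proof.* For fixed $x_{S\setminus W}$, the Markov property makes $f_{G_i}(x_S)$ proportional to $\psi_{G_i}(x_S)$. This proves the first claim.

For the other claims, we use a standard fact. If $\prod_{i\in T}x_i$ is a monomial of maximum degree in a nonzero multilinear polynomial, then the polynomial remains nonzero when the variables outside $T$ are fixed.

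Take $x^1,x^2$ from Lemma 2. Let $F\in\{q_A,q_B\}$ be the form that changes, and let $F'$ be the other. By the fact, flipping at most two spins of $x^1$ gives a point $x^3$ with $F'(x^3)\ne F'(x^1)$. If the exchange is not silent, then

$$(F-F(x^3))(F'-F'(x^1))\tag{21}$$

is a nonzero polynomial of degree at most four. Flipping at most four spins of $x^1$ gives a point $x^4$ at which it does not vanish. The four points agree outside a set $W$ of at most eight nodes, and

$$F(x^1)\ne F(x^2),\quad F(x^3)\ne F(x^4),\quad F'(x^1)=F'(x^2)\notin\{F'(x^3),F'(x^4)\}.\tag{22}$$

In the setting of the third claim, we can take $W=e\cup e'$. Indeed, Lemma 2 applies to $e$, one of $e,e'$ is a monomial of $F'$, and the monomial on $e\cup e'$ has coefficient $\pm1$ in (21).

It remains to show that (22) forces failure at $W$. Fix the spins outside $W$ as in $x^1$, and set

$$y\triangleq e^{\lambda(F-F(x^1))},\qquad z\triangleq e^{\lambda(F'-F'(x^1))},\qquad w\triangleq\psi_{G_2}/\psi_{G_2}(x^1).$$

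Then $\mu(x_S)=w(c_1yz+c_2)$, where $c_1=\pi f_{G_1}(x^1_S)\ge\alpha\rho^{24\Delta}$. The functions $\psi_{H_1},\psi_{H_2}$ are proportional to $wy,wz$ in some order.

At most $16\Delta$ edges meet $W$, so $w,y,z\in[1/R,R]$. Values of $F$, and values of $F'$, differ by even integers. Hence, any two distinct values of $y$, or of $z$, differ by at least $2\lambda/R$ and at most $32\lambda\Delta R$.

If the exchange passes, then there are real $c_3,c_4$ such that

$$\Phi(y,z)\triangleq c_1yz+c_2-c_3y-c_4z$$

satisfies $|\Phi(y_j,z_j)|\le\beta\triangleq2R\epsilon_2$ at the four points. Since $z_1=z_2=1$ and $\Phi(\cdot,1)$ is affine, for $j\in\{3,4\}$ we have

$$|\Phi(y_j,1)|\le\beta\,\frac{|y_j-y_1|+|y_j-y_2|}{|y_1-y_2|}\le32\Delta R^2\beta.\tag{23}$$

Also, $\Phi(y_j,z_j)-\Phi(y_j,1)=(z_j-1)(c_1y_j-c_4)$ and $z_j\ne1$. Therefore, $|c_1y_j-c_4|\le33\Delta R^3\beta/(2\lambda)$. Subtracting the two cases and using $y_3\ne y_4$, we obtain

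$$c_1\le33\Delta R^5\epsilon_2/\lambda^2<\alpha\rho^{24\Delta},\tag{24}$$

a contradiction. $\square$

### A.3 Structure of Silent Exchanges

In this subsection the signs $s_e$ are arbitrary, so we may substitute $x_i\mapsto-x_i$ freely. These substitutions preserve the form (6), up to interchanging $A$ and $B$.

We use the following *triangle rule*. Suppose that weights on the pairs of a $j$-element set sum to zero on every triangle. For four nodes, subtracting the two triangles through one pair from the two through the opposite pair shows that disjoint pairs have equal weights. If $j\ge5$, all weights are therefore equal, and hence zero. If $j=4$ and the weights lie in $\{0,\pm1\}$ and are not all zero, then they are the coefficients of $(x_1-x_2)(x_3-x_4)$, up to relabeling. In particular, they form a 4-cycle.

**Lemma 4.** *Let $F\not\equiv0$ be a constant plus a quadratic form. Suppose that $(x_1+\dots+x_j)F=0$ on the cube, where $j\ge1$. Then $j\in\{2,4\}$. If $j=2$, then $F=(x_1-x_2)L$ for a linear form $L$. If $j=4$ and the quadratic coefficients lie in $\{0,\pm1\}$, then $F=(x_1-x_2)(x_3-x_4)$ up to relabeling.*

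*Proof.* The sum must have a zero, so $j$ is even.

For $j=2$, write $F=c+c'x_1x_2+x_1L_1+x_2L_2+F_0$, where the forms $L_1,L_2,F_0$ involve only the other variables. Vanishing on $x_1=x_2$ gives $c'=-c$, $L_2=-L_1$ and $F_0=0$. Thus, $F=(x_1-x_2)(L_1+cx_1)$.

For $j\ge4$, we compare cubic coefficients. For distinct $w,w'>j$ they give $F_{ww'}=0$. For distinct $i,i'\le j<w$ they give $F_{iw}+F_{i'w}=0$, and hence $F_{iw}=0$. On $\{1,\dots,j\}$ they give the hypothesis of the triangle rule. Evaluating at the all-ones point shows that the constant term is zero. The triangle rule completes the proof. $\square$

**Lemma 5.** *A silent exchange is a two-node exchange or satisfies $\min\{|A|,|B|\}\le8$.*

*Proof.* Let $\mathsf A\triangleq q_A-a$ and $\mathsf B\triangleq q_B-b$. We discard the nodes that are isolated in $D$.

*Case 1: some node $w$ meets only one of the two sets, say $A$.* Flipping $x_w$ in (5) gives $A_w\mathsf B=0$. By Lemma 4, after sign changes, $\mathsf B=(x_u+x_v)L'$ for some $u,v$. We may take $L'$ free of $x_v$, and then its coefficients lie in $\{0,\pm1\}$.

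Let $\bar{\mathsf A}$ be the restriction of $\mathsf A$ to $x_v=x_u$, so that $L'\bar{\mathsf A}=0$. If $\bar{\mathsf A}\equiv0$, then $(x_u+x_v)\mathsf A=0$, and Lemma 4 gives (6). Otherwise, Lemma 4 shows that $L'$ has at most four terms, so $|B|\le8$.

*Case 2: every node meets both sets.* Denote the coefficients of $q_A,q_B$ by $A_{ij},B_{ij}$. Fix any node $u$. Let $P\triangleq N_A(u)$ and $Q\triangleq N_B(u)$, and let $Z$ contain the remaining nodes other than $u$. We change signs so that all edges at $u$ have coefficient $1$.

In (5), the coefficient of each quartic monomial containing $x_u$ vanishes. For distinct $i,j,l\in P$, $q\in Q$ and $z,z'\in Z$, this gives

$$A_{zz'}=0,\qquad B_{iz}+B_{jz}=0,\qquad A_{iz}+B_{qz}=0,\tag{25}$$

$$B_{ij}+B_{jl}+B_{il}=0,\qquad A_{ij}+B_{iq}+B_{jq}=0.\tag{26}$$

The same relations hold with $(A,P)$ and $(B,Q)$ interchanged.

*Step 1: $|P|\le4$, and if $|P|=4$, then $P$ spans a 4-cycle that is a component of $B$.* Suppose that $|P|\ge4$. By (25), no edge of $B$ joins $P$ to $Z$. The second relation in (26) determines $B_{iq}=m_i$ independently of $q$, with $A_{ij}=-m_i-m_j$. Since $|A_{ij}|\le1$, at most one $m_i$ equals $1$ and at most one equals $-1$.

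A node with $m_i=0$ must have its $B$-edges inside $P$, so such edges exist. By the triangle rule, $|P|=4$ and these edges form a 4-cycle. A node with $m_i\ne0$ would have at least two $A$-neighbors and two $B$-neighbors among the other three nodes of $P$, which is impossible. Hence, all $m_i$ vanish, and the cycle is a component of $B$. By symmetry, all degrees in $A$ and in $B$ are at most four.

*Step 2: odd degrees.* Suppose that $|Q|$ is odd, and write $\mathsf A=\mathsf A_0+x_uA_u$. The form $B_u$ never vanishes. For every setting of the other spins, $\mathsf B$ is therefore nonzero for some value of $x_u$, and $\mathsf A$ vanishes there. Thus, $\mathsf A_0^2=A_u^2$. Averaging over the cube gives

$$a^2+|A|-|P|=|P|,\tag{27}$$

so $|A|\le8$. By symmetry, we may now assume that all degrees in $A$ and in $B$ are two or four.

*Step 3: there are at most eight nodes.* By (25), a node $z\in Z$ has all its neighbors in $P\cup Q$. Moreover, there is a $t_z$ such that $A_{iz}=-B_{qz}=t_z$ for all $i\in P$ and $q\in Q$. If $t_z\ne0$, then

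$$(A_z,B_z)=\pm(A_u,-B_u).\tag{28}$$

If $t_z=0$, then $N_A(z)\subseteq Q$ and $N_B(z)\subseteq P$. Both sets are nonempty. The middle relation in (25) and its counterpart then force $|P|=|Q|=2$, $N_A(z)=Q$ and $N_B(z)=P$.

Since $u$ was arbitrary, any two nodes with the same ordered pair $(N_A,N_B)$ are related by (28). Three nodes cannot be pairwise related in this way. Hence, $|Z\cup\{u\}|\le4$ if $|P|=|Q|=2$, and $|Z\cup\{u\}|\le2$ otherwise.

Some node has $|P|+|Q|\le6$. If no $A$-degree is four, every node does. Otherwise, a node of the 4-cycle from Step 1 does. Counting from this node gives at most eight nodes.

Finally, if no $A$-degree is four, then $A$ is 2-regular and $|A|\le8$. Otherwise, $B$ has a 4-cycle component. There are at most four other nodes, so their $B$-degrees also equal two, and $|B|\le8$. $\square$

### A.4 Proof of Theorem 2

If (5) holds, then

$$e^{\lambda(q_A-a)}e^{\lambda(q_B-b)}+1=e^{\lambda(q_A-a)}+e^{\lambda(q_B-b)}.\tag{29}$$

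After multiplication by $f_{G_2}$, the four terms are positive multiples of $f_{G_1}$, $f_{G_2}$, $f_{H_1}$ and $f_{H_2}$. Normalizing gives (9).

Conversely, suppose that (9) holds. By Theorem 1, $\{H_1,H_2\}$ is an exchange, and it is proper because the pairs differ. With $\hat\mu=\mu$, $\Delta=p$ and $\alpha$ small enough, it passes every test (20). By Lemma 3, it is silent. The last assertion follows from Lemma 5 and Ensemble 2. $\square$

### A.5 Proof of Theorem 3

Since $\epsilon_2\le\epsilon_1$, the event $\mathcal E(24\Delta,\epsilon_2)$ implies the event used in Appendix A.1. By (13), it has probability at least $1-\delta$ under (10). We work on this event. The decoder first recovers $G_1\cap G_2$ and $D$.

Suppose that $|D|>16\Delta^2$. Each edge of $D$ fails to be remote from at most $8\Delta^2$ edges, including itself. Hence, any two edges are remote from a common third edge. For remote $e,e'$, the test at $e\cup e'$ depends only on how at most $8\Delta$ edges are assigned to the two graphs. By Lemma 3, some assignment passes, and every passing assignment correctly shows whether $e$ and $e'$ belong to the same graph. The decoder thus recovers the pair exactly.

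Suppose that $|D|\le16\Delta^2$. The decoder lists the exchanges that pass all tests. It outputs a pair, with both graphs between $G_1\cap G_2$ and $G_1\cup G_2$, that minimizes the maximum distortion to the list. By Lemma 3, the list contains the true pair, and its other members are silent exchanges. It therefore suffices to exhibit one exchange within distortion $d$ of the whole list.

If every member is within distortion $8$ of the true pair, then the true pair serves. Otherwise, Lemma 5 provides a two-node exchange with $|A|,|B|\ge9$. Let $M$ and $M'$ be the sets of nodes other than $u,v$ that occur in $L$ and $L'$ in (6). They are disjoint, and each has at least four nodes. Let $\iota\in\{0,1\}$ indicate whether $uv\in D$.

Apart from $uv$, the set $D$ consists of all edges between $\{u,v\}$ and $M\cup M'$. The product $s_{ui}s_{vi}$ equals $-1$ on $M$ and $1$ on $M'$. Since $|D|\le2k$ and $u$ has degree at most $2\Delta$ in $D$, we have

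$$|M|+|M'|+\iota\le\min\{k,2\Delta\}=2d^\star\le2d.\tag{30}$$

Now consider any silent exchange of the true pair, and let $\chi_e$ denote the side of its partition that contains $e$. For distinct $i,j\in M$, the coefficient of $x_ux_vx_ix_j$ in (5) gives

$$s_{ui}s_{vj}\,\mathbf 1\{\chi_{ui}\ne\chi_{vj}\}+s_{uj}s_{vi}\,\mathbf 1\{\chi_{uj}\ne\chi_{vi}\}=0.\tag{31}$$

The two sign products are equal, so both indicators vanish. As $|M|\ge3$, it follows that $\chi$ is constant on the block of $2|M|$ edges that meet $M$. The same holds for $M'$.

Since pairs are unordered, every member of the list therefore arises from the true pair by exchanging all or none of the smaller block, and possibly $uv$. Exchanging half of the smaller block gives a pair whose distortion from every member is at most

$$\min\{|M|,|M'|\}+\iota\le d,\tag{32}$$

where the inequality follows from (30) and integrality.

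For fixed $\Delta$, the decoder examines polynomially many sets of nodes. Each test and the final search have bounded size. $\square$

## B Proofs of Necessary Conditions

### B.1 A Two-Point Lemma

**Lemma 6.** *Suppose that a class contains a pair and a silent exchange $(A,B)$ of it, with $a=b=0$ and all four graphs isomorphic. If $2d<\min\{|A|,|B|\}$, then no decoder achieves $d$ with error below $1/2$, even when $\pi=1/2$ is known.*

*Proof.* The four partition functions are equal, so (29) gives $f_{G_1}+f_{G_2}=f_{H_1}+f_{H_2}$. The output of the decoder thus has the same distribution under both pairs. By the triangle inequality, no output is within distortion $d$ of both. $\square$

### B.2 Ensemble Constructions

- *Ensemble 1:* This ensemble proves the first part of Theorem 4. Let $r\triangleq2\lfloor d^\star/2\rfloor$, which we may assume positive. Take nodes $u,v$ and disjoint groups $M_+,M_-,M'_+,M'_-$ of $r/2$ further nodes each. For $\sigma,\sigma'\in\{+,-\}$, the graph $K^{\sigma\sigma'}$ joins $u$ to $M_\sigma$, joins $v$ to $M_{-\sigma}$, and joins both to $M'_{\sigma'}$. The four graphs are isomorphic, with $2r\le k$ edges and maximum degree $r\le\Delta$. The pair $\{K^{+-},K^{-+}\}$ is the exchange of $\{K^{++},K^{--}\}$ with

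$$q_A=(x_u-x_v)\Big(\sum_{i\in M_+}x_i-\sum_{i\in M_-}x_i\Big),\qquad q_B=(x_u+x_v)\Big(\sum_{i\in M'_+}x_i-\sum_{i\in M'_-}x_i\Big).\tag{33}$$

  Here, $q_Aq_B=0$ and $|A|=|B|=2r$. Lemma 6 excludes every $d<r$.

- *Ensemble 2:* This ensemble shows that the constant in Theorem 2 is sharp. On eight nodes, let

$$q_A=(x_1-x_2)(x_3+x_4-x_5-x_6),\qquad q_B=(x_3-x_4)(x_5-x_6)+(x_1+x_2)(x_7-x_8).\tag{34}$$

  Let $G_1$ and $G_2$ consist of the edges with positive and negative coefficients, respectively. Then $q_Aq_B=0$ and $|A|=|B|=8$. This is not a two-node exchange, because $D$ contains four disjoint edges.

  The permutation $(1\,2)$ negates only $q_A$, and $(3\,4)(7\,8)$ negates only $q_B$. The four graphs are therefore isomorphic, with eight edges and maximum degree three. Lemma 6 excludes $d=3$ in $\mathcal I(8,3)$.

- *Ensemble 3:* This is a version of the standard isolated-edge construction [Scarlett and Cevher, 2016], and it proves (11). Take $\lfloor p/(2d+2)\rfloor$ node-disjoint matchings of $d+1$ edges each, and let $G_1=G_2$ be a uniformly chosen one. Distinct choices are at distortion $2d+2$, so a successful decoder identifies the choice. Each model has KL divergence at most $(d+1)\lambda\tanh\lambda$ from the uniform distribution. This bounds the mutual information per sample, and Fano's inequality gives (11).

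- *Ensemble 4:* This ensemble proves Proposition 1. On three nodes, let $t\triangleq e^{-2\lambda}$ and $w_G(x)\triangleq t^{|\{ij\in G:\,x_i\ne x_j\}|}$, which is proportional to $f_G$. With $K_3$ denoting the triangle, we have

$$w_{\{12,13\}}+w_{\{12,23\}}+w_{K_3}=2w_{K_3}+\frac{2t}{1+t}\,w_{\{12\}}+\frac{1-t}{1+t}\,w_{\{13,23\}}.\tag{35}$$

  Indeed, both sides equal $3$ when all spins agree. They equal $t+2t^2$ when node $1$ or node $2$ differs from the others, and $2t+t^2$ when node $3$ does. The graphs on the left share the edge $12$, and those on the right share no edge.

  Finally, $\frac12f_\emptyset+\frac12f_{\{12\}}$ is the single-edge model whose weight $\lambda'$ satisfies $\tanh\lambda'=\frac12\tanh\lambda$. It is thus the pooled distribution both of a pair with no shared edge and of an identical pair with weight $\lambda'$.
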